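# Recursive Parameter Estimation: a short proof of the asymptotic expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Sharia's theorem on the local asymptotic linearity of recursive estimators in a general statistical model. The proof uses a telescoping identity and one elementary stopping argument. The same identity yields the rate of convergence, so the separate Lyapunov function theory used in earlier applications of the theorem can be dispensed with. We recover the results for i.i.d. observations, linear procedures and exponential families of Markov processes. We also correct two auxiliary criteria and show by examples that corrections are needed.

## 1 Introduction

Let $X_1,X_2,\dots$ be observations, possibly dependent, whose law is governed by an unknown $\theta\in\mathbb R^m$. An $M$-estimator is a root of an equation $\sum_{s\le t}\psi_s(v)=0$. For nonlinear $\psi_s$, this equation must be solved again after every new observation. A cheaper alternative is the recursion

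$$
\hat\theta_t=\hat\theta_{t-1}+\Gamma_t^{-1}(\hat\theta_{t-1})\,\psi_t(\hat\theta_{t-1}),\qquad t\ge1, \tag{1.1}
$$

with normalizing matrices $\Gamma_t$ and any starting point $\hat\theta_0\in\mathbb R^m$. One wants to know when $\hat\theta_t$ agrees to first order with

$$
\hat\theta_t^*=\theta+\Gamma_t^{-1}(\theta)\sum_{s=1}^t\psi_s(\theta), \tag{1.2}
$$

since the limit law of (1.2) can be found from a central limit theorem.

For i.i.d. observations the question belongs to stochastic approximation (see Khas'minskii and Nevelson (1972) and Fabian (1978)). Pathwise approximations by weighted sums of the noise go back to Kersting (1977) and Ruppert (1982). The general model was treated by Sharia (2007a, 2007b, 2007c) in three papers, on convergence, its rate, and the expansion. We refer to the arXiv version of the third as [S]. Its main result, Lemma 3.1, derives the expansion from a drift condition and a noise condition, and its Proposition 3.1 gives criteria for these conditions.

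The simplest treatment known to us is that of Sharia and Zhong (2016), who prove the lemma by telescoping. The rest of the argument in these works depends on three outside results:

- the Lenglart–Rebolledo inequality, for the noise under a non-random norming;
- the martingale strong law, usually derived from the martingale convergence theorem and Kronecker's lemma, for the noise under a random norming;
- a rate theorem, proved with time-dependent Lyapunov functions and the Robbins–Siegmund theorem (Sharia (2007b), Sharia and Zhong (2015)), for checking the conditions in nonlinear models.

Here one stopping argument, given in full, does the work of the first two. The third is eliminated: the telescoping identity shows that the rescaled error is negligible compared with its own running maximum, and such a sequence must tend to zero. The drift condition then follows by direct summation. The telescoping step itself is Sharia and Zhong's. We only condense it, and the simplification we claim lies in what follows it.

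The main lemma of [S] is proved in full, under a slightly weaker ergodicity condition. Parts (a) and (c) of Proposition 3.1 in [S] are false as printed. We prove them in the form in which [S] uses them (see Remark 3.1).

Notation is fixed in Section 2, and Section 3 contains the general results with their proofs. Section 4 treats the special models. Calculations for these models and two counterexamples are in Appendix A.

## 2 Basic model

Let $\mathcal F_t=\sigma(X_1,\dots,X_t)$, with $\mathcal F_0$ trivial. Under $P^\theta$, each $X_t$ has a regular conditional density given the past. Conditional expectations are integrals against this density. We abbreviate $E_\theta\{\,\cdot\mid\mathcal F_{t-1}\}$ to $E_{t-1}$.

A process is *predictable* if its value at time $t$ is $\mathcal F_{t-1}$-measurable. An adapted process $\xi_t$ is a *martingale-difference* if $E_{t-1}\xi_t=0$. Unconditional moments are not required.

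The vector $\psi_t(v)\in\mathbb R^m$ is a measurable function of $(v,X_1,\dots,X_t)$. The invertible $m\times m$ matrix $\Gamma_t(v)$ is a measurable function of $(v,X_1,\dots,X_{t-1})$. We write $\Gamma_t=\Gamma_t(\theta)$ and let $\Gamma_0$ be any fixed matrix, equal to zero in the examples. The identity matrix is $\mathbf 1$, and $\triangle x_t=x_t-x_{t-1}$.

**Convention.** *The value $\theta$ is fixed and $P=P^\theta$. Limits are almost sure unless stated otherwise. The symbols $O$ and $o$ refer to large times along a sample path, so the implied constants may be random.*

We shall use two facts about numerical sequences. Let $0=H_0<H_1\le H_2\le\cdots$ with $H_t\to\infty$. Since $\triangle H_s\,H_s^{-p}\le\int_{H_{s-1}}^{H_s}x^{-p}dx$ for $p\ge0$, we have

$$
x_s=o(\triangle H_s\,H_s^{-p})\ \Longrightarrow\ \sum_{s=1}^t x_s=o(H_t^{1-p})\qquad(0\le p<1), \tag{2.1}
$$

$$
\sum_{s=1}^\infty\triangle H_s\,H_s^{-p}<\infty\qquad(p>1). \tag{2.2}
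$$

## 3 Main results

Let $\hat\theta_t$ be given by (1.1) and put $\Delta_t=\hat\theta_t-\theta$. As in [S], we assume that

$$
R_t(\theta,u)=\Gamma_t\,\Gamma_t^{-1}(\theta+u)\,E_{t-1}\psi_t(\theta+u)
$$

is well defined. Set

$$
d_t=\triangle\Gamma_t\,\Delta_{t-1}+R_t(\theta,\Delta_{t-1}),\qquad
\varepsilon_t=\Gamma_t(\Delta_t-\Delta_{t-1})-R_t(\theta,\Delta_{t-1}),\qquad
\mathcal E_t=\varepsilon_t-\psi_t(\theta).
$$

By (1.1), $\varepsilon_t$ is a martingale-difference and $\mathcal E_t$ is the process $\mathcal E_t(\theta)$ of [S].

**Theorem 3.1** (Lemma 3.1 of [S]). *Let $A_t$ be invertible random matrices with $A_t^{-1}\to0$ in probability. Assume that*

**(E)** *$A_t\Gamma_t^{-1}A_t$ is bounded in probability;*

**(1)** *$A_t^{-1}\sum_{s=1}^t d_s\to0$ in probability;*

**(2)** *$A_t^{-1}\sum_{s=1}^t\mathcal E_s\to0$ in probability.*

*Then $\hat\theta_t$ is locally asymptotically linear, in the sense that $A_t(\hat\theta_t-\hat\theta_t^*)\to0$ in probability.*

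In [S], the matrices in (E) are assumed to converge weakly to a finite random matrix, which implies our condition.

**Proof.** By definition, $d_s+\varepsilon_s=\Gamma_s\Delta_s-\Gamma_{s-1}\Delta_{s-1}$. Hence

$$
\Gamma_t\Delta_t=\Gamma_0\Delta_0+\sum_{s=1}^t(d_s+\varepsilon_s). \tag{3.1}
$$

Subtracting $\sum_{s\le t}\psi_s(\theta)$ and multiplying by $A_t\Gamma_t^{-1}$ gives

$$
A_t(\hat\theta_t-\hat\theta_t^*)=\big(A_t\Gamma_t^{-1}A_t\big)\cdot A_t^{-1}\Big(\Gamma_0\Delta_0+\sum_{s=1}^t(d_s+\mathcal E_s)\Big).
$$

The first factor is bounded in probability, and the second tends to zero in probability. $\diamondsuit$

All the martingale theory needed in this section is contained in the next lemma.

**Lemma 3.2.** *Let $\xi_t$ be a vector martingale-difference with $v_t=E_{t-1}\|\xi_t\|^2<\infty$. Put $M_t=\sum_{s\le t}\xi_s$, and let $a_t\neq0$ be a predictable scalar process.*

*(i) If $a_t$ is non-random and $a_t^{-2}\sum_{s\le t}v_s\to0$ in probability, then $M_t/a_t\to0$ in probability.*

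*(ii) If $a_t$ is non-decreasing, $a_t\to\infty$ and $\sum_s v_s/a_s^2<\infty$, then $M_t/a_t\to0$ almost surely.*

**Proof.** Take any predictable, positive, non-decreasing weights $b_t$. Put $Y_t=\|M_t\|^2/b_t^2$ and $V_t=\sum_{s\le t}v_s/b_s^2$, with $Y_0=V_0=0$. Then

$$
E_{t-1}Y_t=\frac{\|M_{t-1}\|^2+v_t}{b_t^2}\le Y_{t-1}+\triangle V_t .
$$

Given $\lambda,c>0$, let $\tau$ be the first $t\ge0$ with $Y_t>\lambda$ or $V_{t+1}>c$. Since $\{\tau\ge t\}\in\mathcal F_{t-1}$, induction on $n$ gives $EY_{n\wedge\tau}\le EV_{n\wedge\tau}\le c$. If $V_n\le c$ and $\max_{t\le n}Y_t>\lambda$, then $Y_{n\wedge\tau}>\lambda$. Markov's inequality therefore yields

$$
P\Big(\sup_{t\le n}Y_t>\lambda\Big)\le\frac c\lambda+P(V_n>c). \tag{3.2}
$$

By monotone passage to the limit, this also holds for $n=\infty$.

For (i), use the constant weights $b_t=|a_n|$. Let $n\to\infty$ and then $c\to0$.

For (ii), use $n=\infty$ and $b_t=\max(a_t,k)$ with $k>0$. As $b_t=a_t$ for large $t$, the left side of (3.2) is at least $P(\limsup\|M_t\|^2/a_t^2>\lambda)$. Dominated convergence for series shows that $V_\infty\to0$ as $k\to\infty$. Let $k\to\infty$ and then $c\to0$. $\diamondsuit$

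**Proposition 3.1.** *Let the matrices $A_t$ be diagonal and invertible, with $A_t^{-1}\to0$ in probability. Denote their diagonal entries by $a_t^{(j)}$ and the components of $\mathcal E_t$ by $\mathcal E_t^{(j)}$.*

**(a)** *Condition (1) holds if every $a_t^{(j)}$ is non-decreasing and*

$$
A_t^{-2}\sum_{s=1}^tA_sd_s\to0\quad\text{almost surely.}\tag{L1}
$$

**(b)** *Condition (2) holds if $\psi_t(\theta)$ is a martingale-difference, $A_t$ is non-random and, for every $j$,*

$$
\big(a_t^{(j)}\big)^{-2}\sum_{s=1}^tE_{s-1}\big(\mathcal E_s^{(j)}\big)^2\to0\quad\text{in probability.}\tag{L2}
$$

**(c)** *Condition (2) holds if $\psi_t(\theta)$ is a martingale-difference and every $a_t^{(j)}$ is predictable, is non-decreasing, tends to infinity and satisfies*

$$
\sum_{s=1}^\infty\big(a_s^{(j)}\big)^{-2}E_{s-1}\big(\mathcal E_s^{(j)}\big)^2<\infty.\tag{LL2}
$$

**Proof.** Work with one component and omit $j$. Parts (b) and (c) are Lemma 3.2 with $\xi_t=\mathcal E_t$.

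In (a), monotonicity and $1/a_t\to0$ in probability force $a_t\to\infty$. The sums $C_t=\sum_{s\le t}a_sd_s$ are $o(a_t^2)$, so

$$
d_t=\triangle\Big(\frac{C_t}{a_t}\Big)+\frac{C_{t-1}}{a_{t-1}a_t}\,\triangle a_t
=\triangle\Big(\frac{C_t}{a_t}\Big)+o(\triangle a_t).
$$

Summing gives $\sum_{s\le t}d_s=C_t/a_t+o(a_t)=o(a_t)$. $\diamondsuit$

Part (a) is the summation by parts of [S], and is included only for completeness. In the applications we use the following result instead. It obtains both the rate of convergence and condition (1) from (3.1).

**Proposition 3.2.** *Assume that $\Delta_t\to0$. Let $H_t$ be predictable, with $0=H_0<H_1\le H_2\le\cdots$, $H_t\to\infty$ and $H_t=O(H_{t-1})$. Suppose that $E_{t-1}\|\varepsilon_t\|^2$ is finite and that, for some $\kappa>0$,*

$$
\|\Gamma_t^{-1}\|=O(H_t^{-1}),\qquad
E_{t-1}\|\varepsilon_t\|^2=O(\triangle H_t),\qquad
\|d_t\|=O\big(\triangle H_t\,\|\Delta_{t-1}\|^{1+\kappa}\big). \tag{3.3}
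$$

*Then $H_t^\delta\Delta_t\to0$ for every $0<\delta<1/2$, and (E) and (1) hold with $A_t=H_t^{1/2}\mathbf 1$.*

**Proof.** Put $y_t=H_t^\delta\|\Delta_t\|$ and $\bar y_t=\max(1,y_1,\dots,y_t)$. We bound the two sums in (3.1). As $2-2\delta>1$, Lemma 3.2(ii) and (2.2) give

$$
\sum_{s=1}^t\varepsilon_s=o(H_t^{1-\delta}).
$$

Next, $\|\Delta_{s-1}\|=O(\bar y_sH_s^{-\delta})$ and $\|\Delta_{s-1}\|^\kappa\to0$, so $\|d_s\|/\bar y_s=o(\triangle H_s\,H_s^{-\delta})$. By (2.1),

$$
\sum_{s=1}^t\|d_s\|\le\bar y_t\sum_{s=1}^t\frac{\|d_s\|}{\bar y_s}=o(\bar y_tH_t^{1-\delta}).
$$

Now (3.1) and the bound on $\Gamma_t^{-1}$ show that

$$
y_t=o(\bar y_t).
$$

In particular $y_t<\bar y_t$, and hence $\bar y_t=\bar y_{t-1}$, for all large $t$. So $\bar y_t$ is bounded and $y_t\to0$.

The choice $\delta=1/(2+2\kappa)$ gives $\|d_s\|=o(\triangle H_s\,H_s^{-1/2})$, and (1) follows from (2.1). Condition (E) follows from the first bound in (3.3). $\diamondsuit$

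**Remark 3.1.** Proposition 3.1 differs from its counterpart in [S] in two places.

**(i)** In [S], and in Proposition 2.5 of Sharia and Zhong (2016), (L1) is assumed only in probability. Both proofs invoke the Toeplitz lemma, which fails for that mode of convergence (see, e.g., Bibaut et al. (2020)). Example A1 shows that (1) and the expansion can then fail.

**(ii)** Predictability of $A_t$ is not stated in part (c) in [S], although the strong law cited in its proof requires it. Example A2 shows that (c) is false for arbitrary random $A_t$.

Neither change affects Theorem 3.1 or the applications. In those, [S] verifies (L1) almost surely and uses predictable normings.

**Remark 3.2.** Inequality (3.2) is classical. It is the inequality of Hájek and Rényi (1955) and Chow (1960), with the stopping rule of Lenglart (1977), and Hájek, Rényi and Chow already used their inequalities to prove strong laws. Absorbing a small term into a running maximum is a familiar device for perturbed linear recursions. For pathwise rates in stochastic approximation, see Chen (2002). What we add is the observation that these devices, applied to (3.1), suffice in the present model with its random, parameter-dependent normalization.

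## 4 Special models and examples

**4.1. The i.i.d. scheme.** Let the $X_t$ be i.i.d. with density $f(\theta,x)$. Take $\psi_t(v)=\psi(v,X_t)$ and $\Gamma_t(v)=t\gamma(v)$, where $\gamma(v)$ is non-random and invertible. Assume that $E_\theta\psi(\theta,X_1)=0$ and that $j_\psi(\theta)=E_\theta\,\psi(\theta,X_1)\psi^T(\theta,X_1)$ is finite. With $g(u,x)=\gamma^{-1}(\theta+u)\psi(\theta+u,x)$, the conditions of [S] read as follows.

**(I)** $\sup_{r\le\|u\|\le1/r}u^TE_\theta\, g(u,X_1)<0$ for every $0<r<1$.

**(II)** $E_\theta\|g(u,X_1)\|^2\le K(1+\|u\|^2)$ for some constant $K$ and all $u$.

**(III)** $\gamma$ is continuous.

**(IV)** $E_\theta\|\psi(\theta+u,X_1)-\psi(\theta,X_1)\|^2\to0$ as $u\to0$.

**(V)** $E_\theta\psi(\theta+u,X_1)=-\gamma(\theta+u)u+\alpha(u)$, where $\alpha(u)=o(\|u\|^{1+\kappa})$ as $u\to0$ for some $\kappa>0$.

**Corollary 4.1.** *Under (I)–(V), for any starting point, $t^\delta(\hat\theta_t-\theta)\to0$ almost surely for every $0\le\delta<1/2$. Moreover, $\sqrt t(\hat\theta_t-\hat\theta_t^*)\to0$ in probability, and*

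$$
\sqrt t\,(\hat\theta_t-\theta)\xrightarrow{w}\mathcal N\big(0,\ \gamma^{-1}(\theta)\,j_\psi(\theta)\,\gamma^{-1}(\theta)^T\big).
$$

*If $\psi$ is the score and $\gamma$ is the Fisher information $i$, the limiting covariance is $i^{-1}(\theta)$.*

**Proof.** See Appendix A.

**4.2. Linear procedures.** Let $\psi_t(v)=h_t-\gamma_tv$, where $h_t$ is adapted, $\gamma_t$ is predictable and $E_{t-1}h_t=\gamma_t\theta$. Suppose that $\Gamma_t$ does not depend on the parameter and has a square root $\Gamma_t^{1/2}$.

**Corollary 4.2.** *If $\Gamma_t^{-1/2}$ and $\Gamma_t^{-1/2}\sum_{s\le t}(\triangle\Gamma_s-\gamma_s)\Delta_{s-1}$ tend to zero in probability, then so does $\Gamma_t^{1/2}(\hat\theta_t-\hat\theta_t^*)$.*

**Proof.** Here $d_s=(\triangle\Gamma_s-\gamma_s)\Delta_{s-1}$ and $\mathcal E_s=0$. Apply Theorem 3.1 with $A_t=\Gamma_t^{1/2}$. $\diamondsuit$

**4.3. Exponential family of Markov processes.** Let $\theta$ be real. Let $X_t$ be a Markov chain, started at a given $X_0$, with transition density

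$$
f(y;\theta,x)=h_0(x,y)\exp\{\theta\,w(y,x)-\gamma(\theta)h(x)\},
$$

where $h\ge0$, $\ddot\gamma>0$, and dots denote derivatives. Put

$$
H_t=\sum_{s=1}^th(X_{s-1}),\qquad l_t(v)=w(X_t,X_{t-1})-\dot\gamma(v)h(X_{t-1}).
$$

The moment formulas for exponential families give $E_{t-1}l_t(\theta)=0$ and $E_{t-1}l_t^2(\theta)=\ddot\gamma(\theta)\triangle H_t$. The likelihood recursion is (1.1) with $\psi_t=l_t$ and $\Gamma_t(v)=\ddot\gamma(v)H_t$. Invertibility of $\Gamma_1$ means that $H_1>0$.

**Proposition 4.3.** *Assume that $H_t\to\infty$ and that*

**(i)** *$h(X_t)/H_t\to0$;*

**(ii)** *$(1+\dot\gamma^2(v))/\ddot\gamma^2(v)\le B(1+v^2)$ for some constant $B$ and all $v$;*

**(iii)** *for every $v$ there is $\kappa>0$ such that $\ddot\gamma(v+u)-\ddot\gamma(v)=O(|u|^\kappa)$ as $u\to0$.*

*Then, for any starting point, $H_t^\delta(\hat\theta_t-\theta)\to0$ almost surely for every $0\le\delta<1/2$, and*

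$$
H_t^{1/2}(\hat\theta_t-\theta)-\frac1{\ddot\gamma(\theta)H_t^{1/2}}\sum_{s=1}^tl_s(\theta)\to0\quad\text{in probability.}\tag{4.1}
$$

**Proof.** See Appendix A.

**Remark 4.1.** The transpose in Corollary 4.1 and the factor $1/\ddot\gamma(\theta)$ in (4.1) are missing from the corresponding displays in [S]. Both are dictated by (1.2).

## 5 Concluding remarks

Identity (3.1) has been used twice. At the scale $H_t^{1-\delta}$ it gives the rate of convergence, and at the scale $H_t^{1/2}$ it gives the expansion. As a result, the proofs in Section 3 need no martingale convergence theorem, no Kronecker lemma and no Lyapunov function for the estimator. In Section 4, the only outside limit theorems are the classical central limit theorem and the Robbins–Siegmund theorem, and the latter serves only for consistency.

Proposition 3.2 relies on $\triangle\Gamma_t\,u$ cancelling the linear part of $R_t(\theta,u)$. This is the choice of normalization that [S] identifies for asymptotic linearity. Rates for other normalizations, studied in Sharia (2007b), are outside the scope of this paper.

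## Appendix A

We use the following case of the theorem of Robbins and Siegmund (1971). *Let $Y_t\ge0$ be adapted, and let $\beta_t,\zeta_t\ge0$ be predictable, with $\sum\beta_t<\infty$ almost surely. If*

$$
E_{t-1}Y_t\le Y_{t-1}+\beta_t(1+Y_{t-1})-\zeta_t,
$$

*then almost surely $Y_t$ has a finite limit and $\sum\zeta_t<\infty$.* It gives consistency in the standard way (compare Sharia (2007a)).

**Lemma A1.** *Let $H_t$ be predictable and as in Section 2, and let $\beta_t$ be as above. Let $q\ge0$ be measurable and bounded away from zero on compact subsets of $\mathbb R^m\setminus\{0\}$. If*

$$
E_{t-1}\|\Delta_t\|^2\le\|\Delta_{t-1}\|^2+\beta_t(1+\|\Delta_{t-1}\|^2)-\frac{\triangle H_t}{H_t}\,q(\Delta_{t-1}),\tag{A1}
$$

*then $\Delta_t\to0$.*

**Proof.** By the theorem just quoted, $\|\Delta_t\|$ converges and $\sum q(\Delta_{t-1})\triangle H_t/H_t<\infty$. The series $\sum\triangle H_t/H_t$ diverges, since for every $n$

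$$
\sum_{n<s\le t}\frac{\triangle H_s}{H_s}\ge1-\frac{H_n}{H_t}\to1 .
$$

So the limit of $\|\Delta_t\|$ cannot be positive. $\diamondsuit$

In the next two proofs, $u$ stands for $\Delta_{t-1}$ in any formula involving $t$.

**Proof of Corollary 4.1.** We have $\Delta_t=u+g(u,X_t)/t$. Squaring and using (II) gives (A1) with $H_t=t$, $\beta_t=K/t^2$ and $q(u)=-2u^TE_\theta\, g(u,X_1)$. By (I) and Lemma A1, $\Delta_t\to0$.

By (V) and the definitions,

$$
d_t=\gamma(\theta)\gamma^{-1}(\theta+u)\alpha(u),\qquad
\varepsilon_t=\gamma(\theta)\big(g(u,X_t)-E_{t-1}g(u,X_t)\big).
$$

Thus (II), (III) and (V) imply (3.3). Proposition 3.2 gives the rate, together with (E) and (1) for $A_t=\sqrt t\,\mathbf 1$.

The vector $\mathcal E_t$ equals $\gamma(\theta)(g(u,X_t)-g(0,X_t))$ minus its conditional mean. By (III) and (IV),

$$
E_{t-1}\|\mathcal E_t\|^2\le\|\gamma(\theta)\|^2\,E_{t-1}\|g(u,X_t)-g(0,X_t)\|^2\to0 .
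$$

Averaging gives (L2), so Theorem 3.1 applies. The limit law follows from the central limit theorem for the i.i.d. sum in (1.2). $\diamondsuit$

**Proof of Proposition 4.3.** Let $\kappa$ be the exponent in (iii) at $\theta$, and put

$$
\rho_t=\frac{\triangle H_t}{H_t},\qquad p(u)=\frac{\dot\gamma(\theta+u)-\dot\gamma(\theta)}{\ddot\gamma(\theta+u)} .
$$

By (i), $H_t/H_{t-1}\to1$ and $\rho_t\to0$. The function $p$ is continuous and has the sign of $u$. By (iii) and the mean value theorem, $p(u)=u+O(|u|^{1+\kappa})$ near zero. By (ii), $p$ grows at most linearly. Hence $0<p(u)/u\le C$ for some constant $C$ and all $u\ne0$.

The recursion reads $\Delta_t=u-\rho_tp(u)+l_t(\theta)/(\ddot\gamma(\theta+u)H_t)$. So, by (ii), there is a constant $C'$ such that

$$
E_{t-1}\Delta_t^2\le u^2-2\rho_t\,up(u)+\rho_t^2p^2(u)+C'(1+u^2)\frac{\triangle H_t}{H_t^2}.
$$

The term $\rho_t^2p^2(u)$ is at most $\rho_t\,up(u)$ when $C\rho_t\le1$, and is always at most $C^2u^2$. Thus (A1) holds with

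$$
q(u)=up(u),\qquad \beta_t=C'\,\triangle H_t\,H_t^{-2}+C^2I\{C\rho_t>1\}.
$$

These $\beta_t$ are summable by (2.2) and because $\rho_t\to0$. Hence $\Delta_t\to0$.

Next,

$$
d_t=\ddot\gamma(\theta)\,\triangle H_t\,(u-p(u)),\qquad
\varepsilon_t=\frac{\ddot\gamma(\theta)}{\ddot\gamma(\theta+u)}\,l_t(\theta),
$$

so (3.3) holds. Proposition 3.2 gives the rate, together with (E) and (1) for $A_t=H_t^{1/2}$. Finally, (iii) and the rate with $\delta=1/4$ give

$$
E_{t-1}\mathcal E_t^2=O\big(\triangle H_t\,|u|^{2\kappa}\big)=O\big(\triangle H_t\,H_t^{-\kappa/2}\big).
$$

Now (LL2) follows from (2.2), and Theorem 3.1 yields (4.1). $\diamondsuit$

In both examples below, the $X_t$ are i.i.d. $\mathcal N(\theta,1)$, the true value is $\theta=0$, and $\hat\theta_0=1$. At each step, $\hat\theta_t$ either stays where it is or has a continuous conditional law. Thus it is almost surely never zero.

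**Example A1** ((L1) in probability does not imply (1)). For $t\ge2$, choose an event $B_t\in\sigma(X_{t-1})$ of probability $1/t$. Put $C_t=t^2I\{B_t\}$, $C_0=C_1=0$ and $c_t=\triangle C_t/\sqrt t$. Take

$$
\Gamma_t(v)=t,\qquad A_t=\sqrt t,\qquad \psi_t(v)=X_t-v+c_tI\{v\ne0\}.
$$

Then $d_t=c_t$ and $\mathcal E_t=0$, so (E) and (2) hold. The expression in (L1) is $C_t/t$, which vanishes with probability $1-1/t$. On the other hand,

$$
\sqrt t(\hat\theta_t-\hat\theta_t^*)=\frac1{\sqrt t}\sum_{s=1}^td_s
=\frac{C_t}t+\frac1{\sqrt t}\sum_{s=1}^{t-1}C_s\Big(\frac1{\sqrt s}-\frac1{\sqrt{s+1}}\Big)
\ge\frac{\max_{s\le t}C_s}{2t^2}.
$$

At least one of $B_{n+1},\dots,B_{2n}$ occurs with probability $1-\prod_{s=n+1}^{2n}(1-1/s)=1/2$. On that event, the right side is at least $1/8$ at $t=2n$. So both (1) and the expansion fail.

**Example A2** (part (c) fails for arbitrary random $A_t$). Let $\psi_t(v)=b_t(X_t-v)I\{v\ne0\}$ with $b_t$ predictable, and let $\Gamma_t(v)$ not depend on $v$. Then $\psi_t(v)$ is a $P^v$-martingale-difference for every $v$, and $\mathcal E_t=b_tX_t$. Put $M_t=\sum_{s\le t}b_sX_s$.

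Divide time into non-random blocks $(n_{k-1},n_k]$, with $n_0=0$. In block $k$, use $b_t=2^t$ up to and including the first time $\tau_k$ at which $|M_t|>k2^t$, and use $b_t=0$ afterwards. If there is no such time in the block, put $\tau_k=n_k$. Each attempt succeeds with conditional probability at least $P(X_1>k)$. We can therefore make each block so long that it contains a success with probability at least $1/2$.

On block $k$, set $A_t=k2^{\tau_k}$ and $\Gamma_t=k^34^{n_k}$. Then $A_t$ is non-decreasing, $A_t\to\infty$ and $A_t^2/\Gamma_t\to0$. Condition (LL2) holds because $\sum_tb_t^2/A_t^2\le\frac43\sum_kk^{-2}$. Yet $P(|M_{n_k}|>A_{n_k})\ge1/2$ for every $k$, so (2) fails.
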